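# Stochastic Cutting Planes for MDPs with Almost-Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward Markov decision processes (MDPs) with $S$ states whose state-action pairs are divided among the workers of a centralized network. The parallel mirror descent of Tiapkin and Gasnikov finds an $\varepsilon$-optimal policy with $\tilde O(St_{\rm mix}^2\varepsilon^{-2})$ bits per link. We reduce this to $S^{1+o(1)}$ bits, times a factor polylogarithmic in the mixing time, the accuracy and the number of actions, and use a nearly minimax number of samples. The earlier bounds known to us are polynomial in the mixing time or quadratic in $S$. At accuracy of order $1/S$, the new bound is optimal up to subpolynomial factors. The proof combines a cutting-plane method for noisy cuts with a sparse decomposition of the rows of a Markov chain that works in every norm. Local computation is unrestricted, and we claim no improvement in running time.

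## 1 INTRODUCTION

Suppose that the constraints of a convex program in $n$ variables,
$$\min_{x\in Q} f(x)\quad\text{s.t.}\quad g_a(x)\le 0,\quad a\in\mathcal A,$$
are stored on different machines. A switching method (Nemirovski and Yudin, 1983) uses a violated constraint if there is one, and the objective otherwise. Its communication cost is the number of steps times the length of a message. The two standard choices each make one of these factors large.

- Stochastic mirror descent accepts sparse unbiased subgradients, but its number of steps is polynomial in the inverse accuracy.
- Cutting-plane methods take $\tilde O(n)$ steps, but a dense cut consists of $n$ numbers.

*Can one method have both few steps and short messages?* We show that it can for the linear program of an MDP, up to a factor $n^{o(1)}$.

**Markov Decision Process.** Take an average-reward MDP (AMDP) with $S$ states, $A_{\rm tot}$ state-action pairs and mixing time $t_{\rm mix}$. Each worker can sample transitions only from its own pairs and talks only to a head node. Theorem 3 of Tiapkin and Gasnikov (2022) gives an $\varepsilon$-optimal policy after $\tilde O(St_{\rm mix}^2\varepsilon^{-2})$ rounds of short messages, with as many samples per pair.

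The sample complexity has since been settled at $\tilde\Theta(t_{\rm mix}\varepsilon^{-2})$ per pair (Jin and Sidford, 2021; Wang et al., 2024; Zurek and Chen, 2024, 2026a), also for model-free methods (Zurek and Chen, 2026b). One can therefore let the workers build an empirical model and run a distributed solver on it. Value iteration then exchanges $\tilde O(t_{\rm mix}/\varepsilon)$ vectors of length $S$. Distributed cutting-plane methods (Vempala et al., 2020; see also Ghadiri et al., 2024) exchange $\tilde O(S)$ such vectors. The table omits logarithmic factors.

| Method | Samples per pair | Bits per link |
|---|---|---|
| Tiapkin and Gasnikov (2022) | $St_{\rm mix}^2\varepsilon^{-2}$ | $St_{\rm mix}^2\varepsilon^{-2}$ |
| Empirical model, value iteration | $t_{\rm mix}\varepsilon^{-2}$ | $St_{\rm mix}\varepsilon^{-1}$ |
| Empirical model, exact cutting planes | $t_{\rm mix}\varepsilon^{-2}$ | $S^2$ |
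| **Theorem 3 below** | $t_{\rm mix}\varepsilon^{-2}$ | $S^{1+o(1)}$ |

The closest result on communication is that of Blikstad et al. (2022). They obtain nearly linear bounds by cutting planes for graph problems whose constraints have two nonzero entries. The constraints of an MDP can be dense. Cohen et al. (2017) sparsify a single Markov chain, whereas here the relevant policy is unknown.

In federated learning every agent can sample every pair. There Jiao et al. (2026) estimate the optimal average reward with $\tilde O(t_{\rm mix}/\varepsilon)$ exchanges of Q-tables. Salgia and Chi (2024) prove that a class of federated Q-learning algorithms needs communication linear in the horizon. Our protocol lies outside that class.

**Our contribution.**

- A cutting-plane method that takes $n^{1+o(1)}$ steps, up to logarithms of the accuracy, when the noise in a cut exceeds its mean by a polylogarithmic factor (Theorem 1).
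- A proof that the Bellman constraints of any policy split, on average and in every norm, into $O(\log S)$-sparse vectors at polylogarithmic cost (Proposition 2).
- A parallel algorithm for AMDPs with almost-linear communication and nearly optimal sample complexity (Theorem 3), and an almost matching lower bound (Proposition 4).

**Paper organization.** Section 2 presents the general method and Section 3 applies it to MDPs. Section 4 gives the lower bound. Theorem 1 and Proposition 2 are proved in the supplementary material.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $e_i$ for a basis vector, $\tilde y=(y,1)$, $u_\pm=\max\{\pm u,0\}$ and $\|v\|_B=\sqrt{v^\top Bv}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. Inequalities between vectors are coordinatewise, and $C,C_0,C_1$ are absolute constants.

## 2 STOCHASTIC CUTTING-PLANE METHOD

This section describes a search for an unknown point $x^*\in Q=[0,1]^n$. At each step the method proposes a point and a norm. An oracle replies with a random cut whose size is bounded in that norm.

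### 2.1 Notation

Fix a noise level $L\ge1$, a margin $\eta\in(0,1/2]$ and $\delta\in(0,1/6]$. Put $p=1+\delta$ and
$$N=\Big\lceil\big(C_1L^8n\log^2(nL/\eta)\big)^{\frac1{1-2\delta}}\Big\rceil,\qquad K=\big\lceil(16L)^{2/\delta}\big\rceil,$$
$$\alpha=\frac1{8L^2},\qquad\beta=\frac{N^{-\delta}}{64L},\qquad\theta=\frac\beta L,\qquad\rho=\frac{\theta}{8C_0L\sqrt{2\log(1+\eta^{-2})}}.$$
The constants $C_0,C_1\ge1$ are fixed in the proof. Let $\varphi(u)=|u|^p$ for $|u|\le N$, continued along its tangents for $|u|>N$.

The state at step $t$ is a continuous function $F_t:Q\to\mathbb R$ and a positive definite matrix $\Sigma_t$ of order $n+1$. Fix a Borel selection
$$Y_t(G)\in\operatorname*{argmin}_{y\in Q}\{F_t(y)-\langle G,\tilde y\rangle\}.$$
With $G\sim\mathcal N(0,\Sigma_t)$, the proposed point is $x^t=\mathbb E\,Y_t(G)$.

For $d\in\mathbb R^n$ let $[d]_t=(d,-\langle d,x^t\rangle)$, so that $\langle[d]_t,\tilde y\rangle=\langle d,y-x^t\rangle$. Define the seminorms
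$$|d|_t=\inf\big\{s>0:\ \mathbb E\,\varphi\big(\langle d,Y_t(G)-x^t\rangle/s\big)\le1\big\},\qquad \nu_t(d)=\rho^{-1}\|[d]_t\|_{\Sigma_t^{-1}}.$$
The proposed norm is
$$\|d\|_t=|d|_t+\nu_t(d)+\eta\|d\|_1.$$

**Definition 1.** An *answer* at step $t$ is a finitely supported distribution on $\{z:\|z\|_t\le1\}$. It is *valid* if its mean $d$ satisfies
$$\langle d,x^t-x^*\rangle\ge\theta\big(1/L+\eta\|d\|_1-\|d\|_t\big).\tag{1}$$

For example, an answer is valid if $\|d\|_t\ge1/L$ and $d$ separates $x^t$ from $x^*$ with margin $\eta\|d\|_1$.

### 2.2 Convergence

**Algorithm 1: Stochastic cutting planes**

Set $F_0=0$ and $\Sigma_0=I/(n+1)$. For $t=0,\dots,N-1$:

1. Propose $x^t$ and $\|\cdot\|_t$, and receive independent samples $z_1,\dots,z_K$ from the answer.
2. Put $\hat d_t=\frac1K\sum_rz_r$, $f(y)=\langle\hat d_t,y-x^t\rangle$ and $f_1(y)=\langle z_1,y-x^t\rangle$.
3. Update
$$F_{t+1}=F_t+f+\beta\varphi(f)-\alpha\beta\varphi(f_1),\qquad\Sigma_{t+1}=\Sigma_t+[\hat d_t]_t[\hat d_t]_t^\top.$$

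**Theorem 1.** *Fix $x^*\in Q$ and an oracle whose answer at each step is a function of the earlier samples. The probability that all $N$ answers in Algorithm 1 are valid is at most $1/2$.*

*Remark 1.* In a switching scheme we arrange that an answer can be invalid only at an approximate solution. Theorem 1 then says that such a solution is visited.

*Remark 2.* The term $\beta\varphi(f)$ localizes the search, but its noise also penalizes $x^*$. The negative term refunds this penalty. Since $p>1$, averaging reduces the $p$-th moment of the noise, so a small refund suffices.

*Remark 3.* The point $Y_t(G)$ is a perturbed leader (Kalai and Vempala, 2005). The analysis uses the smoothed potential of Abernethy et al. (2014), a monotonicity argument of Suggala and Netrapalli (2020), and the log-determinant bound of Hazan et al. (2007).

## 3 MIXING AMDP

We first replace the AMDP by an empirical discounted model. We then show how a worker can turn a dense constraint into a sparse valid answer, and assemble the protocol.

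### 3.1 Markov Decision Process

There are $S\ge3$ states with $A$ actions each, and $A_{\rm tot}=SA$. A state-action pair $a$ has a state $i(a)$, a reward $r_a\in[0,1]$ and a transition distribution $P_a$. A policy is $\varepsilon$-optimal if, from every initial state, its long-run average reward is within $\varepsilon$ of the best possible.

The AMDP is *mixing* if, under every stationary policy and from every start, the law of the state after $t_{\rm mix}$ steps is within $1/2$ in $\ell_1$ of the unique stationary law. We need only a weaker condition.

**Assumption 1.** The AMDP is weakly communicating, and we know a bound $H\ge1$ on the span $\max_ih_i^*-\min_ih_i^*$ of its optimal bias $h^*$.

A mixing AMDP satisfies this with $H=8t_{\rm mix}$ (Wang et al., 2022; see Zurek and Chen, 2024, Section 2).

The pairs are divided arbitrarily among $m$ workers. The owner of $a$ knows $r_a$ and can sample from $P_a$. Each worker has one link to the head, which holds no data and outputs the policy. We count the bits crossing a link in both directions. As usual in communication complexity, local computation and private randomness are free.

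For a discount $\gamma\in(0,1)$, let $x^\pi=(1-\gamma)(I-\gamma P^\pi)^{-1}r^\pi$ be the normalized value of a policy $\pi$, and let $x^*\in[0,1]^S$ be the optimal value. Put
$$d_a=\gamma P_a-e_{i(a)},\qquad g_a(y)=(1-\gamma)r_a+\langle d_a,y\rangle.$$
Then $0<\|d_a\|_1\le2$. Bellman's equation says that $g_a(x^*)\le0$ for all $a$, with equality on the pairs of a deterministic optimal policy $\pi^*$. If $g^\pi(y)$ lists $g_a(y)$ over the pairs of a deterministic policy $\pi$, then
$$x^\pi-y=(I-\gamma P^\pi)^{-1}g^\pi(y).\tag{2}$$

### 3.2 Preprocessing

Each worker draws $n_0$ transitions for each of its pairs and keeps the empirical rows. This needs no communication. We use the following known result.

**Proposition 1** (Zurek and Chen, 2026a, Theorem 4.2). *Under Assumption 1, let $\sigma'\in(0,1)$ and $\ell=\log(8A_{\rm tot}/\sigma')$, and suppose $\gamma=1-\sqrt{\ell/(n_0H)}$ lies in $(0,1)$. With probability at least $1-\sigma'$, every policy that satisfies $x^\pi\ge x^*-\mathbf 1/n_0$ in the empirical discounted model is $802\sqrt{H\ell/n_0}$-optimal in the true AMDP.*

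### 3.3 Sparse Splitting of Constraints

Let $k=10\lceil\log_2(S+1)\rceil+2$. For a norm $\|\cdot\|$ on $\mathbb R^S$ define
$$\|d\|^{\rm sp}=\min\Big\{\sum_r\|b_r\|:\ d=\sum_rb_r,\ \text{each }b_r\text{ is }k\text{-sparse}\Big\}.$$
The minimum is attained, because terms with the same support can be merged.

**Proposition 2.** *There is $L_0=O(\log^6S)$, $L_0\ge1$, with the following property. Let $P$ be an $S\times S$ stochastic matrix with rows $P_i$, let $\gamma\in(0,1)$, and let $q$ be a probability vector. Put $d_i=\gamma P_i-e_i$ and $w^\top=q^\top(I-\gamma P)^{-1}$. Then every norm on $\mathbb R^S$ satisfies*
$$\sum_iw_i\|d_i\|^{\rm sp}\le L_0\sum_iw_i\|d_i\|.$$

The factor $L_0$ does not depend on $\gamma$. This is why the horizon enters our communication bound only through logarithms.

### 3.4 Rounding to Optimal Policy

**Proposition 3.** *Suppose $\|\hat x-x^*\|_\infty\le(1-\gamma)\zeta/4$. Then every state has a pair with $g_a(\hat x)\ge-(1-\gamma)\zeta/2$, and every deterministic policy made of such pairs satisfies $x^\pi\ge x^*-\zeta\mathbf 1$.*

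*Proof.* We have $|g_a(\hat x)-g_a(x^*)|\le(1-\gamma)\zeta/2$. Hence the pairs of $\pi^*$ qualify, and every qualifying pair has $g_a(x^*)\ge-(1-\gamma)\zeta$. Apply (2) with $y=x^*$. $\square$

### 3.5 Parallel Algorithm

Consider a discounted MDP whose rows are known to their owners, and a target accuracy $\zeta\in(0,1]$. We run Algorithm 1 with
$$n=S,\qquad L=2L_0,\qquad\eta=\frac{(1-\gamma)^2\zeta}{12S},\qquad\delta=\min\Big\{\frac16,\sqrt{\frac{\log\log S}{\log S}}\Big\}.$$
Call a pair $a$ *active* at step $t$ if
$$g_a(x^t)\ge\theta\big(2\eta+\|d_a\|_t^{\rm sp}/L_0-\|d_a\|_t\big).\tag{3}$$
Thus a constraint that is hard to sparsify is reported only when it is strongly violated. Every node can compute $x^t$ and $\|\cdot\|_t$ from earlier messages, so these are never transmitted.

**Algorithm 2: Parallel MDP solver**

Make $\lceil\log_2(1/\sigma)\rceil$ independent runs of Algorithm 1, producing the samples of step $t$ as follows.

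1. Each worker sends one bit saying whether it owns an active pair.
2. *Productive step.* If no pair is active, the head announces this, and all nodes take $z_1=\dots=z_K=\mathbf 1/\|\mathbf 1\|_t$.
3. *Non-productive step.* Otherwise the head calls on the first worker with an active pair. That worker takes its first active pair $a$ and an optimal splitting $d_a=\sum_rb_r$. It generates each of the $K$ samples independently:
   - choose $r$ with probability $\|b_r\|_t/\|d_a\|_t^{\rm sp}$;
   - round each nonzero coordinate of $b_r/(2\|b_r\|_t)$, randomly and without bias, to a neighbouring multiple of $\rho/(4kS)$.

   The head forwards the samples to all workers.

Let $\hat x$ be the point with the smallest coordinate sum over all productive steps. For each state, every worker names one of its pairs with $g_a(\hat x)\ge-(1-\gamma)\zeta/2$, if it has one. The head outputs a policy made of named pairs. If this is impossible, it outputs an arbitrary policy.

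Write $\omega(S)=\exp\big(C\sqrt{\log S\log\log S}\big)=S^{o(1)}$, with $C$ sufficiently large.

**Theorem 2.** *Let $\sigma\in(0,1/2)$ and $\lambda=\log\frac{S}{(1-\gamma)\zeta}$. With probability at least $1-\sigma$, Algorithm 2 outputs a policy with $x^\pi\ge x^*-\zeta\mathbf 1$. It uses at most $S\omega(S)\lambda^3\log(1/\sigma)$ rounds, and each link carries at most*
$$S\omega(S)\lambda^4\log(1/\sigma)+O(S\log A_{\rm tot})$$
*bits.*

*Proof.* **Non-productive answers are valid.** We have $|e_i|_t\le1$ and $\Sigma_t\succeq I/(S+1)$. Therefore
$$\|e_i\|_t\le2+\sqrt{2(S+1)}/\rho\le2S/\rho.$$
Rounding moves a $k$-sparse vector by at most $1/2$ in $\|\cdot\|_t$, so the samples lie in the unit ball. Their mean is $d=d_a/(2\|d_a\|_t^{\rm sp})$. Since $g_a(x^*)\le0$, we have $\langle d_a,x^t-x^*\rangle\ge g_a(x^t)$. Dividing (3) by $2\|d_a\|_t^{\rm sp}$ and using $\|d_a\|_1\le2$ gives (1).

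**Productive points almost dominate $x^*$.** Fix a state $j$. Let $a_i$ be the pair of $\pi^*$ at state $i$, and let $w^\top=e_j^\top(I-\gamma P^{\pi^*})^{-1}$. At a productive step (3) fails for every $a_i$. By (2) and Proposition 2,
$$x_j^*-x_j^t=\sum_iw_ig_{a_i}(x^t)\le2\theta\eta\sum_iw_i\le\frac{2\eta}{1-\gamma}.\tag{4}$$

**Some productive point is close to $x^*$.** By Theorem 1, with probability at least $1-\sigma$ some run contains an invalid answer. That step must be productive. Its answer has $\|d\|_t=1\ge1/L$, so the failure of (1) gives $\langle\mathbf 1,x^t-x^*\rangle<\eta S$. The same inequality then holds for $\hat x$. Together with (4), it yields
$$\|\hat x-x^*\|_\infty\le\frac{3S\eta}{1-\gamma}=\frac{(1-\gamma)\zeta}4,$$
and Proposition 3 applies.

**Cost.** Since $1/(1-2\delta)\le1+3\delta\le3/2$, we have $N=O(S^{1+3\delta}L^{12}\lambda^3)$. Each of $S^{3\delta}$, $L$ and $K$ is at most $\exp(O(\sqrt{\log S\log\log S}))$. A transmitted sample has at most $k$ nonzero coordinates. Each is a multiple of $\rho/(4kS)$ of absolute value at most $1/\eta$, so the sample takes $O(k\lambda)$ bits. A step therefore costs $O(1)$ rounds and $O(Kk\lambda)$ bits per link. Naming the final pairs costs $O(S\log A_{\rm tot})$ bits per link. $\square$

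Combining this solver with the preprocessing gives our main result.

**Theorem 3.** *Let Assumption 1 hold, and let $\varepsilon\in(0,1]$, $\sigma\in(0,1/2)$ and $\Lambda=\log\frac{A_{\rm tot}H}{\varepsilon\sigma}$. For any number of workers and any division of the pairs, there is a protocol that outputs an $\varepsilon$-optimal policy with probability at least $1-\sigma$, using*

- *$O\big(H\varepsilon^{-2}\log(A_{\rm tot}/\sigma)\big)$ samples per pair,*
- *at most $S\omega(S)\Lambda^3\log(1/\sigma)$ rounds, and*
- *at most $S\omega(S)\Lambda^4\log(1/\sigma)$ bits on each link.*

*For a mixing AMDP this holds with $H=8t_{\rm mix}$.*

*Proof.* Take $\sigma'=\sigma/2$ and $n_0=\lceil802^2H\ell/\varepsilon^2\rceil$ in Proposition 1. Condition on the empirical model, and run Algorithm 2 on it with $\zeta=1/n_0$ and failure probability $\sigma/2$. Then $\lambda=O(\Lambda)$. A union bound gives correctness, and the costs follow from Theorem 2 after enlarging the constant in $\omega$. $\square$

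*Remark 1.* Compared with Theorem 3 of Tiapkin and Gasnikov (2022), and up to logarithms, the number of samples falls by a factor $St_{\rm mix}$. Rounds and bits fall by a factor $t_{\rm mix}^2\varepsilon^{-2}/\omega(S)$, which is a polynomial gain whenever $t_{\rm mix}/\varepsilon\ge S^c$ for a fixed $c>0$.

*Remark 2.* Their algorithm has cheap iterations and avoids discounting. Ours passes through a discounted model and minimizes the nonconvex functions $F_t$. We do not know how to implement it in polynomial time.

## 4 LOWER BOUND

In set disjointness, worker $j$ holds $X_j\subseteq\{1,\dots,S\}$, and the head must decide whether $\bigcap_jX_j$ is empty. With error at most $1/3$, this takes $\Omega(S)$ bits in total for $m\ge2$ (Kalyanasundaram and Schnitger, 1992). It takes $\Omega(mS)$ bits for $m\ge C\log S$ (Braverman et al., 2013, Theorem 1.1).

**Proposition 4.** *Let $m\ge2$ and $\varepsilon\le1/(5S)$. Suppose a protocol returns an $\varepsilon$-optimal stationary policy with probability at least $2/3$ on all instances with $A=m+1$ and $t_{\rm mix}=1$. In the worst case it sends $\Omega(mS/\log S)$ bits in total, and $\Omega(mS)$ bits if $m\ge C\log S$.*

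*Proof.* Make all transitions uniform. At state $i$, worker $j$ owns an action with reward $0$ if $i\in X_j$ and reward $1$ otherwise. Worker 1 also owns a default action with reward $1/2$. The default is optimal exactly when $i\in\bigcap_jX_j$, and it is then the only optimal action.

Every suboptimal action loses at least $1/2$, and every state has stationary probability $1/S$. So at each state an $\varepsilon$-optimal policy puts mass at most $2/5$ on suboptimal actions. The head can therefore read $\bigcap_jX_j$ from the policy. $\square$

When $m$, $A$, $t_{\rm mix}$ and $1/\varepsilon$ are polynomial in $S$ and $\sigma$ is constant, Theorem 3 uses $mS^{1+o(1)}$ bits in total. On this class it is therefore optimal up to a factor $S^{o(1)}$.

## 5 CONCLUSION

A centralized network can learn a near-optimal policy with nearly the minimax number of samples while each link carries little more than one value vector. This holds even when the transition matrix is dense and mixes slowly.

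Two questions remain open. Can the same communication be achieved with polynomial local computation? Can $\omega(S)$ be replaced by a polylogarithmic factor? In our proof it comes from balancing the loss $N^\delta$ against the batch size $L^{O(1/\delta)}$.

# Supplementary Material

## A MISSING PROOFS

### A.1 Proof of Theorem 1

Put $\kappa=\theta/(8C_0L)\le1$ and
$$\Phi_t=\mathbb E\min_{y\in Q}\{F_t(y)-\langle G,\tilde y\rangle\},\qquad G\sim\mathcal N(0,\Sigma_t).$$
Up to the end of Lemma 3, expectations are over Gaussian variables only. Taking $y=x^*$ shows that
$$W_t:=F_t(x^*)-\Phi_t\ge0.$$
Also $W_0\le\sqrt{n+1}\,\mathbb E\|G\|_2\le\sqrt{n+1}$. We will show that valid answers drive $W_t$ down.

The function $\varphi$ is even, convex and $2N^\delta$-Lipschitz. It satisfies $\varphi(1)=1$ and $\varphi(u)\le|u|^p$, and $\varphi(u)/u^2$ is nonincreasing for $u>0$. Consequently, if $\|d\|_t\le1$ and $f(y)=\langle d,y-x^t\rangle$, then $|f|\le1/\eta$ on $Q$ and
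$$|d|_t^2\le\mathbb E\,\varphi(f(Y_t(G)))\le1,\qquad\mathbb E|f(Y_t(G))|\le1.\tag{5}$$
The last bound follows from Jensen's inequality.

**Lemma 1.** *Let $0\le\phi\le\eta^{-2}$ be measurable, $\|v\|_{\Sigma_t^{-1}}\le\rho$ and $s\in\mathbb R$. Then*
$$|\mathbb E\phi(G+sv)-\mathbb E\phi(G)|\le(e^{\kappa|s|}-1)(1+\mathbb E\phi(G)).$$

*Proof.* Assume $s\ne0$. Let $B=1+\eta^{-2}$, $\chi=1+\phi\in[1,B]$ and $r=|s|\rho$. For $q>1$, the likelihood ratio of $G+sv$ to $G$ has $L_q$-norm at most $e^{qr^2/2}$. Hölder's inequality and $\mathbb E\chi(G)\ge1$ give
$$\mathbb E\chi(G+sv)\le e^{qr^2/2}B^{1/q}\,\mathbb E\chi(G).$$
For $q=\sqrt{2\log B}/r$ the factor equals $e^{\kappa|s|}$. If this $q$ is at most $1$, then $e^{\kappa|s|}\ge B$, and the bound with that factor is trivial. The same argument applies with $G$ and $G+sv$ exchanged. The two bounds imply the claim. $\square$

**Lemma 2.** *Let $f(y)=\langle v,\tilde y\rangle$ and let $\psi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Every minimizer $Y'$ of $F_t(y)-\langle G,\tilde y\rangle+\psi(f(y))$ over $Q$ satisfies*
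$$f(Y_t(G-2v))\le f(Y')\le f(Y_t(G+2v)).$$

*Proof.* Let $Y''=Y_t(G-2v)$. Adding the optimality inequalities for $Y'$ and $Y''$ gives
$$2\big(f(Y'')-f(Y')\big)\le\psi(f(Y''))-\psi(f(Y'))\le|f(Y'')-f(Y')|.$$
Hence $f(Y'')\le f(Y')$. The other inequality is symmetric. $\square$

**Lemma 3.** *If $C_0$ is large enough, then at every step*
$$\Phi_{t+1}-\Phi_t\ge\theta|\hat d_t|_t-\frac\theta{2L}.$$

*Proof.* Write $Y=Y_t$, $v=[\hat d_t]_t$ and $J(y)=F_t(y)-\langle G,\tilde y\rangle$. A Gaussian vector with covariance $\Sigma_{t+1}$ has the law of $G+gv$, where $g$ is an independent standard normal variable. Thus
$$\Phi_{t+1}=\mathbb E\min_Q\Big\{J+\tfrac13(\psi_1+\psi_2+\psi_3)\Big\},$$
where $\psi_1=3(1-g)f$, $\psi_2=3\beta\varphi(f)$ and $\psi_3=-3\alpha\beta\varphi(f_1)$. If $Y^j$ minimizes $J+\psi_j$, then
$$\min\Big\{J+\tfrac13\sum_j\psi_j\Big\}\ge\tfrac13\sum_j\min\{J+\psi_j\}\ge\min J+\tfrac13\sum_j\psi_j(Y^j).$$
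We bound the three terms separately. Note that $\|\hat d_t\|_t\le1$ and $\|z_1\|_t\le1$.

For $\psi_1$, put $s=3(1-g)$ and take $Y^1=Y(G-sv)$. The definition of $x^t$ gives $\mathbb Ef(Y(G))=0$. Apply Lemma 1 to $f_+\circ Y$ and $f_-\circ Y$, and use (5):
$$\mathbb E\psi_1(Y^1)\ge-3\,\mathbb E\big[|s|(e^{\kappa|s|}-1)\big]\ge-3\kappa\,\mathbb E\big[s^2e^{|s|}\big].$$
The last expectation is an absolute constant.

The function $3\beta\varphi$ is $1$-Lipschitz, so Lemma 2 gives
$$\varphi(f(Y^2))\ge\varphi\big(f_+(Y(G-2v))\big)+\varphi\big(f_-(Y(G+2v))\big).$$
By Lemma 1 and (5), the right side has expectation at least $|\hat d_t|_t^2-3(e^{2\kappa}-1)$.

Similarly, with $v_1=[z_1]_t$,
$$\varphi(f_1(Y^3))\le\varphi\big((f_1)_+(Y(G+2v_1))\big)+\varphi\big((f_1)_-(Y(G-2v_1))\big).$$
Here the right side has expectation at most $1+3(e^{2\kappa}-1)$.

Together these bounds give
$$\Phi_{t+1}-\Phi_t\ge\beta|\hat d_t|_t^2-\alpha\beta-C_0\kappa$$
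for an absolute constant $C_0$. Finally, $\alpha\beta=C_0\kappa=\theta/(8L)$, and $\beta u^2\ge\theta u-\theta/(4L)$ for all $u$. $\square$

Next we follow the value at $x^*$. Put $\bar X_t=\langle\hat d_t,x^t-x^*\rangle$. Let $\mathbb E_t$ denote expectation over the samples of step $t$, given the past.

**Lemma 4.** *If the answer at step $t$ is valid and $\sum_{s<t}|\bar X_s|^p\le N$, then*
$$\mathbb E_t\big[F_{t+1}(x^*)-F_t(x^*)+\beta|\bar X_t|^p\big]\le\theta\,\mathbb E_t\big[|\hat d_t|_t+\nu_t(\hat d_t)\big]-\frac{15\theta}{16L}.$$

*Proof.* Let $X_r=\langle z_r,x^t-x^*\rangle$ and $\mu=\mathbb E_tX_1$. We have
$$\|\tilde x^*\|_{\Sigma_t}^2\le1+\sum_{s<t}\bar X_s^2\le1+N^2.$$
Since $\nu_t(z_r)\le1$, Cauchy–Schwarz gives $|X_r|\le\rho\sqrt{1+N^2}\le N$. On this range $\varphi(u)=|u|^p$. So the left side of the lemma equals
$$-\mu+2\beta\,\mathbb E_t|\bar X_t|^p-\alpha\beta\,\mathbb E_t|X_1|^p.\tag{6}$$

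For independent centered variables and $1\le p\le2$, one has $\mathbb E|\sum_r\xi_r|^p\le2\sum_r\mathbb E|\xi_r|^p$ (von Bahr and Esseen, 1965). Since $\mathbb E_t|X_1-\mu|^p\le4\,\mathbb E_t|X_1|^p$, it follows that
$$\mathbb E_t|\bar X_t|^p\le2|\mu|^p+16K^{-\delta}\,\mathbb E_t|X_1|^p.$$
We have $32K^{-\delta}\le\alpha$ and $4\beta|\mu|^p\le|\mu|/(16L)$. Hence (6) is at most $-\mu+|\mu|/(16L)$, which is a decreasing function of $\mu$.

Let $d$ be the mean of the answer. Validity says that
$$\mu\ge\mu_0:=\theta\big(1/L-|d|_t-\nu_t(d)\big),$$
and $|\mu_0|\le\theta$. So (6) is at most $-\mu_0+\theta/(16L)$. Jensen's inequality for the two seminorms completes the proof. $\square$

*Proof of Theorem 1.* Let $\tau$ be the first $t$ such that $t=N$, or the answer at step $t$ is invalid, or $\sum_{s<t}|\bar X_s|^p>N$. The event $\{t<\tau\}$ is determined before the samples of step $t$ are drawn. On this event, Lemmas 3 and 4 and the inequality $u\le2Lu^2+1/(8L)$ give
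$$\mathbb E_t\big[W_{t+1}-W_t+\beta|\bar X_t|^p\big]\le2L\theta\,\mathbb E_t\nu_t(\hat d_t)^2-\frac\theta{4L}.\tag{7}$$

We have $\det\Sigma_{t+1}/\det\Sigma_t=1+\rho^2\nu_t(\hat d_t)^2\le2$ and $\operatorname{tr}\Sigma_N\le1+2N/\eta^2$. By the arithmetic–geometric mean inequality,
$$\rho^2\sum_{t<N}\nu_t(\hat d_t)^2\le2\log\frac{\det\Sigma_N}{\det\Sigma_0}\le2(n+1)\log(1+2N/\eta^2).$$
Sum (7) over $t<\tau$ and use $W_\tau\ge0$:
$$\mathbb E\Big[\frac{\theta\tau}{4L}+\beta\sum_{t<\tau}|\bar X_t|^p\Big]\le\sqrt{n+1}+4L\theta\rho^{-2}(n+1)\log(1+2N/\eta^2).$$

If all answers are valid, then either $\tau=N$ or the sum on the left exceeds $N$. In both cases the bracket is at least $\theta N/(4L)$. Now use Markov's inequality, $\rho\le\theta$, and $\rho^{-2}=O(L^6N^{2\delta}\log(1/\eta))$. The probability that all answers are valid is at most
$$\frac{CL^8n\log^2(N/\eta)}{N^{1-2\delta}}\le\frac{C\log^2(N/\eta)}{C_1\log^2(nL/\eta)}.$$
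Since $\log(N/\eta)=O(\log C_1+\log(nL/\eta))$, this is at most $1/2$ for a large absolute constant $C_1$. $\square$

### A.2 Proof of Proposition 2

The guiding idea is that nearly harmonic functions of a Markov chain vary locally in only a few directions; compare Benjamini et al. (2015). We first prove a Euclidean statement. It uses the equal-volume cells of Aurenhammer et al. (1998), in the spirit of the Alexandrov–Bakelman–Pucci estimate. We then pass to arbitrary norms by heavy-tailed sketching and column selection, two devices from $\ell_1$ low-rank approximation (Song et al., 2017; Chierichetti et al., 2017).

Put $k_0=\lceil\log_2(S+1)\rceil$ and $M=10k_0$, so that $k=M+2$. We use the following fact twice.

**(B)** A finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$.

To see this, choose a basis with the largest absolute determinant and apply Cramer's rule.

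**Lemma 5.** *For any $u_0,\dots,u_S\in\mathbb R^M$ there are numbers $\psi_i$, vectors $c_i$ with $\|c_i\|_2\le1$, and subspaces $V_i$ of dimension at most $k_0$, such that for all $i,j$*
$$\psi_j-\psi_i\ge\langle c_i,u_j-u_i\rangle+\frac{\operatorname{dist}_2(u_j-u_i,V_i)}{2M^2}.$$

*Proof.* Coinciding points can share their data, so suppose there are $S'\le S+1$ distinct points. Let $Z$ be uniform on the unit ball $\mathbb B$, and consider
$$\psi\mapsto\mathbb E\max_i\{\langle u_i,Z\rangle-\psi_i\}+\frac1{S'}\sum_i\psi_i.$$
This function is unchanged by adding a constant to $\psi$ and is coercive modulo constants. It is differentiable because ties have probability zero. At a minimizer, each convex cell
$$\mathcal C_i=\{z\in\mathbb B:\ \psi_j-\psi_i\ge\langle z,u_j-u_i\rangle\text{ for all }j\}$$
therefore occupies a fraction $1/S'$ of $\mathbb B$.

By John's theorem there are a point $c_i$ and a centered ellipsoid $E$ with $c_i+E\subseteq\mathcal C_i\subseteq c_i+ME$. Let $V_i$ be the span of the semi-axes of $E$ shorter than $1/(2M^2)$, and let $r=\dim V_i$. The projection of $\mathcal C_i$ onto $V_i$ lies in a cube of side $1/M$.

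Let $\mathsf v_j$ be the volume of the unit ball in $\mathbb R^j$. An inscribed double cone shows that $\mathsf v_{j-1}\le(j/2)\mathsf v_j$. Hence
$$\frac1{S+1}\le\frac{M^{-r}\mathsf v_{M-r}}{\mathsf v_M}\le2^{-r},$$
and so $r\le k_0$.

Finally, $\mathcal C_i$ contains $c_i+v$ for every $v\perp V_i$ with $\|v\|_2\le1/(2M^2)$. Maximizing $\langle c_i+v,u_j-u_i\rangle$ over such $v$ gives the claim. $\square$

Now add a state $0$ to the chain in Proposition 2, and put $e_0=0$ and $w_0=1$. For $i,j\ge1$ define
$$R_{ij}=\gamma P_{ij},\qquad R_{i0}=1-\gamma,\qquad R_{0j}=q_j,\qquad R_{00}=0.$$
Then $R$ is stochastic, $w^\top R=w^\top$, and $d_i=\sum_jR_{ij}(e_j-e_i)$ for $i\ge1$.

Let $\Gamma=(I-\gamma P)^{-1}$. For $l=1,\dots,S$ define a function on $\{0,\dots,S\}$ by $y^l(j)=\Gamma_{jl}\|d_l\|$ for $j\ge1$, and $y^l(0)=0$. The $d_l$ are the rows of $-\Gamma^{-1}$. So for $j\ge0$ and $i\ge1$,
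$$e_j=-\sum_ly^l(j)\frac{d_l}{\|d_l\|},\qquad\sum_jR_{ij}\big(y^l(j)-y^l(i)\big)=-\|d_i\|\,\mathbb I\{i=l\}.\tag{8}$$

For $i\ge1$, let $\operatorname{dist}_i$ denote distance in the seminorm $y\mapsto\sum_jR_{ij}|y(j)-y(i)|$. Put
$$D_i=\inf_{\dim U\le M}\ \sum_l\operatorname{dist}_i(y^l,U),$$
where $U$ ranges over subspaces of functions on $\{0,\dots,S\}$.

**Lemma 6.** *We have*
$$\sum_{i\ge1}w_iD_i\le40M^{7/2}(1+\log S)\sum_{i\ge1}w_i\|d_i\|.$$

*Proof.* Let $\xi_{rl}$, for $r\le M$ and $l\le S$, be independent copies of a random sign times $\min\{1/T,S\}$, where $T$ is uniform on $(0,1)$ and independent of the sign. Then $\mathbb E|\xi_{rl}|=1+\log S$, and
$$\Pr[|\xi_{rl}|\ge s]=\min\{1,1/s\}\qquad\text{for }0<s\le S.$$
Put $Z_r=\sum_l\xi_{rl}y^l$ and $u_j=(Z_r(j))_{r\le M}$, and define
$$E_i=\min_{\dim V\le k_0}\sum_jR_{ij}\min_{v\in V}\|u_j-u_i-v\|_2.$$

*Upper bound on $E_i$.* Let $\Delta_i=\sum_jR_{ij}(u_j-u_i)$. By (8), $\|\Delta_i\|_2\le\|d_i\|\sum_r|\xi_{ri}|$ for $i\ge1$. Stationarity gives $\sum_{i\ge0}w_i\Delta_i=0$, so $w_0\|\Delta_0\|_2\le\sum_{i\ge1}w_i\|\Delta_i\|_2$.

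Multiply the inequality of Lemma 5 by $w_iR_{ij}$ and sum over $i,j\ge0$. The terms in $\psi$ cancel by stationarity. Taking expectations, we obtain
$$\sum_{i\ge1}w_i\,\mathbb EE_i\le4M^3(1+\log S)\sum_{i\ge1}w_i\|d_i\|.\tag{9}$$

*Lower bound on $E_i$.* Fix $i\ge1$ with $D_i>0$. Let $U_r$ be the span of the $Z_{r'}$ with $r'\ne r$. Call $r$ *far* if $\operatorname{dist}_i(Z_r,U_r)\ge D_i/2$.

Condition on all $Z_{r'}$ with $r'\ne r$. Put $b_l=\operatorname{dist}_i(y^l,U_r)$ and $b=\sum_lb_l\ge D_i$. The indices with $b_l\ge b/(2S)$ contribute at least $b/2$ to this sum. For each of them, the event $|\xi_{rl}|b_l\ge b/2$ has probability $\min\{1,2b_l/b\}$. By independence, at least one such event occurs with probability at least $1-1/e$.

Take the first index $l$ for which it occurs. By the triangle inequality, at least one of the two signs of $\xi_{rl}$ makes $r$ far. Thus each $r$ is far with probability at least $(1-1/e)/2>0.3$. The number of far indices is at most $M$ and has mean at least $0.3M$. It therefore exceeds $k_0=0.1M$ with probability at least $1/5$.

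Let $V$ attain $E_i$, and apply (B) to the coordinate functionals restricted to $V$. We obtain a set $\mathcal B$ of at most $k_0$ coordinates and coefficients $|c_{rs}|\le1$ such that $v\mapsto v_r-\sum_{s\in\mathcal B}c_{rs}v_s$ vanishes on $V$. For $r\notin\mathcal B$ this functional has Euclidean norm at most $\sqrt M$. Hence
$$\operatorname{dist}_i(Z_r,U_r)\le\sqrt M\,E_i\qquad\text{for }r\notin\mathcal B.$$
If more than $k_0$ indices are far, one of them lies outside $\mathcal B$. It follows that $\mathbb EE_i\ge D_i/(10\sqrt M)$. Substituting this in (9) proves the lemma. $\square$

*Proof of Proposition 2.* Fix $i\ge1$. Take a subspace $U$ that nearly attains $D_i$, and let $\bar y^l\in U$ be closest to $y^l$ in $\operatorname{dist}_i$. The vectors
$$v_j=-\sum_l\big(\bar y^l(j)-\bar y^l(i)\big)\frac{d_l}{\|d_l\|},\qquad j=0,\dots,S,$$
span a space of dimension at most $M$, as one sees by expanding the $\bar y^l$ in a basis of $U$. By (8),
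$$\sum_jR_{ij}\|e_j-e_i-v_j\|\le\sum_l\operatorname{dist}_i(y^l,U).$$
Since $\|d_i\|>0$, we can choose $U$ and positive numbers $\epsilon_j\ge\|e_j-e_i-v_j\|$ with $\sum_jR_{ij}\epsilon_j\le D_i+\|d_i\|$.

Apply (B) to the vectors $v_j/\epsilon_j$. This gives a set $\mathcal B$ of at most $M$ states and coefficients $|c_{js}|\le1$ with $v_j=\sum_{s\in\mathcal B}c_{js}(\epsilon_j/\epsilon_s)v_s$. Define
$$b_j=e_j-e_i-\sum_{s\in\mathcal B}c_{js}\frac{\epsilon_j}{\epsilon_s}(e_s-e_i).$$
Each $b_j$ is $(M+2)$-sparse and satisfies $\|b_j\|\le(M+1)\epsilon_j$. The remainder $d_i-\sum_jR_{ij}b_j$ is supported on $\mathcal B\cup\{i\}$, so it is also $k$-sparse. Therefore
$$\|d_i\|^{\rm sp}\le\|d_i\|+2\sum_jR_{ij}\|b_j\|\le\|d_i\|+2(M+1)\big(D_i+\|d_i\|\big).$$
Sum with weights $w_i$ and apply Lemma 6. The proposition follows with $L_0=O(M^{9/2}\log S)=O(\log^6S)$. $\square$
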